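# What Langevin Dynamics Samples from an Overfitted Two-Layer Score Network: A Phase Transition at Weight Decay $n^{1/6}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Score matching with a two-layer ReLU network on univariate data is a convex program. The distribution that Langevin dynamics generates from its solution has been identified when the weight decay $\beta$ is so large that the learned score is linear on the data. We study all weight decays $1\le\beta=o(n)$, for $n$ samples from a density that is positive and Lipschitz around a compact interval. We prove that the sampler is consistent on this interval if and only if $\beta/n^{1/6}\to\infty$. The score error diverges whenever $\beta=o(n^{1/3})$, so there is a polynomial range in which the score is arbitrarily inaccurate and the samples are correct. The threshold comes from an invariance principle: the error of the learned log-density is a Brownian motion with amplitude of order $\sqrt n/\beta^3$. Below the threshold, once $\beta$ exceeds an absolute constant, the generated distribution collapses to a single random point whose quantile follows the arcsine law.

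## 1 Introduction

A score-based sampler fits a function $\hat s$ to the score $(\log p)'$ of an unknown density and then runs the Langevin dynamics
$$dX_t=\hat s(X_t)\,dt+\sqrt2\,dw_t, \tag{1}$$
where $w$ is a Brownian motion. In one dimension the stationary density is proportional to $\exp\int\hat s$.

Zhang and Pilanci [1] showed that fitting a two-layer ReLU network by score matching with weight decay $\beta\ge1$ is a convex program. They solved it for $\beta$ between a data-dependent threshold and $n$. In that range the generated density has a Gaussian shape between the extreme data points, whatever the data. To learn anything else the network needs kinks among the data, and then no closed form is available. This leads to our question:

<p align="center"><b>How little weight decay can be used before the sampler fails, and what does it generate once it has failed?</b></p>

One might expect the sampler to fail when the score estimate does, and then to reproduce its training set. Neither happens. The score estimate fails below $\beta\asymp n^{1/3}$, but the sampler survives down to $\beta\asymp n^{1/6}$. At that scale it generates the true density multiplied by the exponential of a Brownian motion. Below it, the stationary distribution concentrates at one point, and the dynamics stays near its initialization for a very long time.

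## 2 Background

Score matching is due to Hyvärinen [2], and recent work gives convergence rates for it over suitably constrained classes [3, 4]. Guarantees for Langevin dynamics with an estimated score start from a small score error [5, 6, 7]. Constructed examples show that a small $L^2$ error need not suffice [6, 8, 9]. In the regime we study, the score error of the trained network tends to infinity, so these guarantees do not apply. To our knowledge, neither a sharp regularization threshold for this sampler nor a limit law for its failure was known. Appendix A discusses further work and the sources of our techniques.

Section 3 describes the learned score. Section 4 describes the distribution it generates.

**Notation.** The data are i.i.d. from an atomless law $P$ on $\mathbb R$, sorted as $x_1<\dots<x_n$, and $N(x)=\#\{i:x_i\le x\}$. We fix $I=[a,b]$ and assume that $P$ has a positive Lipschitz density $p$ on a compact neighborhood $I'$ of $I$. Shrinking $I'$, we may assume $P(I')<1$. Put $F(x)=P([a,x])$ and $p_I=p/F(b)$. The arrow $\Rightarrow$ denotes convergence in law, $B$ is a standard Brownian motion, and "w.h.p." means with probability tending to one. Constants $c,C>0$ may depend on $p,I,I'$, but not on $n$ or $\beta=\beta_n$.

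## 3 Score Matching

### 3.1 Training Problem and Architecture

The network $s(x)=c_0+\sum_j\alpha_j(w_jx+b_j)_+$ is trained on
$$\sum_{i=1}^n\Big(\tfrac12s(x_i)^2+s'(x_i)\Big)+\frac\beta2\sum_j(w_j^2+\alpha_j^2).$$
The loss is a sum, as in [1], so $\beta$ corresponds to weight decay $\beta/n$ for the averaged loss. For $\beta\ge1$ and width at least $4n$, Theorem 3.1 of [1] reduces training to
$$\min_{c_0\in\mathbb R,\ y\in\mathbb R^{4n}}\ \sum_{i=1}^n\Big(\tfrac12s(x_i)^2+s'(x_i)\Big)+\beta\|y\|_1,\qquad s=c_0+\sum_ly_l\phi_l. \tag{2}$$
The features $\phi_l$ are $(x-x_j)_+$ and $(x_j-x)_+$. Each is listed twice, once with each one-sided derivative as its derivative at $x_j$.

Let $\hat s$ be a minimizer of (2). By strict convexity it is unique on $[x_1,x_n]$. All results also hold with an unpenalized skip connection $vx$.

### 3.2 Optimality Conditions

The convex program confines a double integral of $\hat s$ to a tube around the counting function $N$.

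**Lemma 3.1.** *There are $\lambda\in[\frac{\beta-1}2,\beta-\frac12]$ and a continuous piecewise linear function $G$ such that*
$$G''=\sum_i\hat s(x_i)\delta_{x_i},\qquad |G(x_i)-(i-\tfrac12)|\le\lambda\quad\text{for all }i.$$
*If the slope of $\hat s$ jumps by $\kappa_i\neq0$ at $x_i$, then $G(x_i)-(i-\frac12)=-\lambda\operatorname{sign}\kappa_i$. Moreover $|G-N|\le\beta$ on $[x_1,x_n]$, and $\lambda=\beta-\frac12$ unless $\hat s$ is monotone.*

*Proof.* See Appendix C.1.

### 3.3 Score Prediction

Over a stretch of $\beta^2$ data points, $N$ fluctuates by about the width of the tube. This forces $G$ to bend and $\hat s$ to oscillate.

**Theorem 3.2.** *If $1\le\beta=o(n^{1/3})$, then w.h.p.*
$$\int_I\big(\hat s-(\log p)'\big)^2p\,dx\ \ge\ c\,\frac{n^2}{\beta^6}\ \longrightarrow\ \infty.$$

*Proof.* See Appendix C.2.

## 4 Langevin Sampling

We run (1) on $I$ with reflection at the endpoints. Its stationary density is
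$$\pi_n=\frac{e^{U_n}}{\int_Ie^{U_n}},\qquad U_n(x)=\int_a^x\hat s.$$
Working on $I$ removes the extrapolation of $\hat s$ beyond the data, which need not be unique [1]. If the unconfined dynamics has a stationary law, $\pi_n$ is that law conditioned on $I$. Our inconsistency results therefore apply to it too.

### 4.1 The Learned Log-Density

Write $A_n=\sqrt n/\beta^3$.

**Theorem 4.1.** *There are absolute constants $\beta_0,\sigma>0$ and numbers $(\sigma_\beta)_{\beta\ge\beta_0}$, independent of $P$, with the following properties. The $\sigma_\beta$ are bounded above and away from zero, and $\sigma_\beta\to\sigma$ as $\beta\to\infty$. If $\beta_0\le\beta\le n^{1/5}$, then*
$$\frac{U_n-\log(p/p(a))}{\sigma_\beta A_n}\ \Rightarrow\ B\circ F\qquad\text{in }C(I).$$

*Proof.* See Appendix D.2.

Informally, training controls sums of $\hat s$ over data points, whereas the sampler integrates $\hat s$ against Lebesgue measure. On each stretch of $\beta^2$ points this mismatch shifts $U_n$ by about $\pm\beta^{-2}$. The $n/\beta^2$ shifts add up like a random walk, to a total of order $A_n$. The proof must show that the shifts are nearly independent, that their bias is negligible, and that they do not telescope.

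### 4.2 Convergence Result

**Theorem 4.2.** *Let $1\le\beta=o(n)$. Then $\mathrm{TV}(\pi_n,p_I)\to0$ in probability if and only if $\beta/n^{1/6}\to\infty$. More precisely:*

*(i) If $\beta/n^{1/6}\to\infty$, then $\sup_I|\pi_n/p_I-1|\to0$ in probability. For $X_0$ uniform on $I$, the law of $X_t$ given the data is within $Ce^{-ct}+o_P(1)$ of $p_I$ in total variation, uniformly in $t$.*

*(ii) If $\beta/n^{1/6}\to\mu\in(0,\infty)$, then in $C(I)$*
$$\pi_n\ \Rightarrow\ \frac{p\,\exp(\sigma\mu^{-3}B\circ F)}{\int_Ip\,\exp(\sigma\mu^{-3}B\circ F)}.$$

*(iii) If $\beta_0\le\beta=o(n^{1/6})$, then $\pi_n\Rightarrow\delta_{X^*}$ as a random probability measure, where $F(X^*)/F(b)$ has the arcsine density $1/(\pi\sqrt{z(1-z)})$ on $(0,1)$. Moreover, for fixed $X_0=x_0\in(a,b)$ and $T_n=\exp(o(A_n))$, we have $\sup_{t\le T_n}|X_t-x_0|\to0$ in probability.*

*Proof.* See Appendices D.3 and D.4.

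For example, at $\beta=n^{1/5}$ the squared score error is at least of order $n^{4/5}$, while the log-density error has order $n^{-1/10}$. For a fixed weight decay $\beta\ge\beta_0$, the sampler essentially returns its initialization up to time $\exp(o(\sqrt n))$.

## 5 Conclusion and Future Work

The Langevin sampler of the convex score matching program has a sharp threshold at $\beta\asymp n^{1/6}$, far below the weight decay needed to estimate the score. Our results concern univariate data and continuous-time dynamics on a compact interval. We have not computed $\beta_0$ or $\sigma$, and for $1\le\beta<\beta_0$ we prove inconsistency but no limit law. In higher dimensions the learned field need not be a gradient, and it remains open whether its errors average out in a similar way.

# Appendix

## A More on Prior Work

Baliga [10] separates the minimax costs of learning a law and learning its score as the dimension grows. Our separation is between two errors of the same trained network in dimension one. Memorization and its prevention by smoothing are studied in [11, 12] for denoising objectives.

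Tube conditions like Lemma 3.1 are familiar from locally adaptive splines and trend filtering [13, 14]. The lemma rewrites the dual constraints of [1]. Limit theorems for the first-order analogue of our tube problem, the Brownian taut string, appear in [15, 16]. Where [16] uses a renewal structure, we use an energy-flux argument in the tradition of Saint-Venant's principle [17]. The reduction of zero variance to a coboundary in Lemma B.4 is classical. Trapping by a Brownian potential, as in Theorem 4.2(iii), is the mechanism of Sinai's walk and Brox's diffusion [18]. Here the potential is produced by training.

## B Technical Lemmas

### B.1 Poissonization

Let $\theta=P(I')$, let $N'$ be the number of points in $I'$, and put $Z_n=(N'-n\theta)/\sqrt n$. The *Poisson model* is the Poisson process of intensity $np$ on $I'$. With respect to it, the sample restricted to $I'$ has density
$$\frac{\Pr(\mathrm{Poi}(n(1-\theta))=n-N')}{\Pr(\mathrm{Poi}(n)=n)}=(1-\theta)^{-1/2}e^{-Z_n^2/(2(1-\theta))}+o(1),$$
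uniformly, by the local limit theorem. Hence events that hold w.h.p. in the Poisson model hold w.h.p. for the sample. A weak limit also transfers if it holds jointly with $Z_n$ and is independent of the limit of $Z_n$.

Although $\hat s$ depends on all the data, we control it deterministically through Lemma 3.1, on events that involve only the points in $I'$. We therefore compute in the Poisson model.

### B.2 Tube Solutions

Given a locally finite set $\mathcal X\subset\mathbb R$ and $L>0$, put
$$\nu=\frac1L\sum_{t\in\mathcal X}\delta_t,\qquad dW=\frac L\beta(d\nu-dt),\qquad W(0)=0.$$
At a jump, $W$ takes the midpoint of its one-sided limits.

A pair $(s,H)$ of continuous functions is a *tube solution* of half-width $\tau$ on an interval $J$ if $\kappa=s''$ is a finite measure carried by $\operatorname{supp}\nu$ and, on $J$,
$$H''=s\nu,\qquad |H-W|\le\tau\ \text{ on }\operatorname{supp}\nu,\qquad (H-W)\kappa=-\tau|\kappa|. \tag{3}$$

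The rest of Appendix B concerns the *standard model*: $L=\beta^2$, $\tau=1-\frac1{2\beta}$, and $\mathcal X$ is Poisson with intensity $\beta^2$. We include $\beta=\infty$, where $\nu$ is Lebesgue measure, $W$ is a two-sided Brownian motion and $\tau=1$. In all cases $|H-W|\le1$ on the convex hull of $J\cap\operatorname{supp}\nu$. Constants are absolute and uniform in $\beta\in[\beta_0,\infty]$, and $\beta_0$ is increased finitely many times.

Let $\Gamma(J)$ be $L$ times the sum of the squared lengths of the components of $J\setminus\mathcal X$, with $\Gamma(J)=|J|$ for $\beta=\infty$. For $f$ affine between consecutive points, and $t<t'$ in $J\cap\operatorname{supp}\nu$, Cauchy–Schwarz gives
$$\int_t^{t'}|f|\le\Gamma(J)^{1/2}\Big(\int_{[t,t']}f^2d\nu\Big)^{1/2}. \tag{4}$$

On an interval of length $h$ we have the standard interpolation inequality
$$\int|f'|\le Ch\int|f''|+Ch^{-1}\int|f|, \tag{5}$$
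where $\int|f''|$ denotes total variation. Put $\|f\|_*=\sup_{[0,1]}|f|+\int_0^1|f'|$. Subdividing and optimizing $h$ in (5) gives, with norms on $[0,1]$,
$$\|f\|_*\le C\|f\|_1+C\big(\|f\|_1\|f''\|_1\big)^{1/2}. \tag{6}$$
Likewise $\|f'\|_1\le C(\|f\|_1\|f''\|_1)^{1/2}$ for compactly supported $f$ on $\mathbb R$. Integrals against $dW$ are defined by parts, so $|\int_0^1f\,dW|\le\|f\|_*\sup_{[0,1]}|W|$.

For a compact interval $J$ with integer endpoints, call $s$ *admissible* if it vanishes outside $J$ and $\kappa=s''$ is a finite measure carried by $J\cap\operatorname{supp}\nu$. Let $s^J$ minimize
$$\mathcal E(s)=\tfrac12\int s^2d\nu-\int W\,d\kappa+\tau|\kappa|(J)$$
over admissible $s$. It depends only on the increments of $W$ in $J$.

**Lemma B.1.** *The minimizer exists and is unique. An admissible $s$ equals $s^J$ if and only if (3) holds on $J$ for some $H$. For each fixed $q$ and sufficiently large $\beta_0$, the $q$-th moments of $\Gamma(J)$, $\|s^J\|_{L^2(\nu)}$ and $|\kappa^J|(J)$ are bounded by a polynomial in $|J|$.*

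*Proof.* Let $r\le1$ be the largest dyadic mesh such that $W$ oscillates by at most $1/4$ on each grid interval in $J$. Let $W_r$ be the linear interpolant on this grid, so that $|W-W_r|\le1/4$ and $|W_r'|\le1/r$. Write $e=\|s\|_{L^2(\nu)}$ and $k=|\kappa|(J)$. By interpolation and (4),
$$\int W\,d\kappa\le\frac k4+\frac{\|s'\|_1}r\le\frac k4+\frac Cr\,\Gamma(J)^{1/4}(ek)^{1/2}.$$
Since $\tau\ge1/2$, Young's inequality shows that $\mathcal E(s)\le0=\mathcal E(0)$ implies
$$e^2+k\le C\,\Gamma(J)\,r^{-4}.$$
Existence follows by weak compactness, and uniqueness by strict convexity.

Next we bound the moments. The variable $\Gamma(J)$ is the integral over $t\in J$ of $\beta^2$ times the length of the component containing $t$, so $\|\Gamma(J)\|_q\le C_q|J|$. For $\beta^{-3}\le t\le1$, Bernstein's maximal inequality bounds $\Pr(\operatorname{osc}_{[0,t]}W>1/4)$ by $2\exp(-ct^{-1/3})$. For $t<\beta^{-3}$ this event requires at least $\beta/8$ points, so its probability is at most $(\beta^2t)^{\beta/8}\le t^{\beta/24}$. A union bound gives $\mathbb Er^{-q}\le C_q|J|$ when $\beta_0$ is large.

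Finally, choose $H_0$ with $H_0''=s\nu$. An admissible $s$ is optimal exactly when
$$\int(H_0-W)\,d\tilde\kappa+\tau|\tilde\kappa|(J)\ge0$$
for all admissible $\tilde\kappa$, with equality at $\kappa$. The admissible measures are those on $J\cap\operatorname{supp}\nu$ that annihilate affine functions. By Hahn–Banach, the inequality says that $H_0-W$ is within $\tau$ of an affine function on this set. Subtracting that function from $H_0$ gives $H$, and the equality becomes the last condition in (3). ∎

### B.3 Exponential Decay of Influence

Call a cell $Q=[k,k+1]$ *pinning* if $\sup_Q|W-W(k)|\le C_0$, $\Gamma(Q)\le C_0$, and, with $t_j=k+j/12$,
$$(-1)^{i+1}\big(W(t_{2i-1})-2W(t_{2i})+W(t_{2i+1})\big)>4,\qquad i=1,\dots,5.$$
By Donsker's theorem and Markov's inequality, we can fix $C_0$ and then $\beta_0>24C_0$ so that cells are pinning independently with probability at least $c$. In a pinning cell every interval of length $1/12$ has positive $\nu$-mass.

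**Lemma B.2.** *There is $\rho<1$ with the following property. Let $(s,H)$ and $(\tilde s,\tilde H)$ be tube solutions on $J$, and suppose $J$ contains at least $m$ pinning cells on each side of a subinterval $J'$. Then*
$$\int_{J'}(s-\tilde s)^2d\nu\le C\rho^m\int_J(s-\tilde s)^2d\nu.$$

*Proof.* Put $u=s-\tilde s$, $D=H-\tilde H$ and $\Phi=D'u-Du'$. By (3), $D\kappa\le0\le D\tilde\kappa$. Hence
$$d\Phi=u^2d\nu-D\,d(\kappa-\tilde\kappa)\ge u^2d\nu, \tag{7}$$
and in particular $\Phi$ is nondecreasing.

Let $Q$ be pinning and put $E_Q=\int_Qu^2d\nu$. Since $|H-W|\le1$, the five second differences of $H$ have the same signs as those of $W$. So $s$ takes the signs $+,-,+,-,+$ at five successive points of $Q$. Therefore $\kappa$ has positive, negative and positive mass on three successive intervals. By (3), there are three successive points where $D\le0$, $D\ge0$ and $D\le0$.

Thus $D$ vanishes somewhere in $Q$, and $D'$ takes both a nonnegative and a nonpositive value there. As $D''=u\nu$ and $\nu(Q)\le2$, we get
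$$|D|+|D'|\le C\sqrt{E_Q}\quad\text{on }Q.$$
Let $\chi$ be the tent function on $[t_1,t_{11}]$ with integral one. Integration by parts and (4) give
$$\Big|\int\chi\Phi\Big|=\Big|\int(2\chi D'+\chi'D)\,u\Big|\le CE_Q. \tag{8}$$

Let $Q_1<\dots<Q_m$ be pinning cells to the right of $J'$. Let $\Phi_i$ be the right limit of $\Phi$ at the left end of $Q_i$. Monotonicity and (8) give $\Phi_i\le CE_{Q_i}$, while (7) gives $E_{Q_i}\le\Phi_{i+1}-\Phi_i$. So $\Phi_i\le\rho\Phi_{i+1}$ with $\rho=C/(1+C)$, and
$$\Phi_1\le C\rho^{m-1}E_{Q_m}.$$
The same argument bounds $-\Phi$ to the left of $J'$. Integrating (7) over $J'$ finishes the proof. ∎

Put $J_R=[-R,R+1]$ and
$$\xi_k^R=\int_k^{k+1}s^{k+J_R}\,dW.$$
Let $\mathcal G_R$ be the event that each of the four intervals obtained by halving $[-R,0]$ and $[1,R+1]$ contains at least $cR$ pinning cells. For small $c$, its complement has probability at most $Ce^{-cR}$.

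**Lemma B.3.** *The variables $\|s^{J_R}\|_*$ are bounded in $L^{32}$. There is a stationary sequence $(\xi_k)$ with $\|\xi_k^R-\xi_k\|_{16}\le Ce^{-cR}$. Moreover $\mathbb E\xi_k^R=0$ and $|\mathbb E\xi_0^R\xi_k^R|\le Ce^{-c|k|}$, uniformly in $R$.*

*Proof.* Suppose $J_R\subset J,\tilde J\subset J_{3R+3}$, and put $u=s^J-s^{\tilde J}$. On $\mathcal G_R$, Lemma B.2 and (4) give
$$\int_0^1|u|\le Ce^{-cR}\,\Gamma(J_R)^{1/2}\|u\|_{L^2(\nu)}.$$
Off $\mathcal G_R$, apply (4) to each of $s^J$ and $s^{\tilde J}$. Then (6), Lemma B.1 and Hölder's inequality yield
$$\big(\mathbb E\|s^J-s^{\tilde J}\|_*^{32}\big)^{1/32}\le Ce^{-cR}. \tag{9}$$
The same lemma bounds the moments of $\|s^{J_0}\|_*$. Telescoping over $R$ proves the first two claims.

Reflecting the configuration by $t\mapsto1-t$ preserves its law. It maps $W$, $H$, $s$ to $W(1)-W(1-t)$, $W(1)-H(1-t)$, $-s(1-t)$, which again satisfy (3). It therefore changes the sign of $\xi_0^R$, so the mean is zero.

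For the covariance with $|k|\ge3$, replace $R$ by $\min(R,\lfloor|k|/3\rfloor)$. This costs $Ce^{-c|k|}$ and makes the two variables independent. ∎

### B.4 The Limiting Variance

Define $\sigma_\beta^2=\sum_{k\in\mathbb Z}\mathbb E\xi_0\xi_k$ and $\sigma=\sigma_\infty$.

**Lemma B.4.** *We have $\sigma_\beta\to\sigma$ as $\beta\to\infty$, and $\sigma>0$.*

*Proof. Convergence.* By Lemma B.3 it suffices to prove that $(\xi_0^R,\xi_k^R)$ converges in law for fixed $R$ and $k$. Use Donsker's theorem, Lemma B.1 and Skorokhod representation along subsequences. We may then assume that, almost surely, $W$ converges locally uniformly to Brownian motion and $|\kappa^J|(J)$ stays bounded for both windows $J$. In particular $\nu$ tends weakly to Lebesgue measure.

Along any further subsequence, compactness provides one on which $\kappa^J$ converges weakly, $(s^J)'$ converges in $L^1$, and $s^J$ and $H$ converge uniformly. The limit satisfies $H''=s$ and $|H-W|\le1$. By lower semicontinuity of total variation it also satisfies $\int(W-H)\,d\kappa\ge|\kappa|(J)$. So it satisfies (3), and Lemma B.1 identifies it with the Brownian minimizer. The integrals $\xi^R$ converge after integration by parts.

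*Positivity.* Let $\beta=\infty$. We find a local change of $W$ that leaves the score fixed but changes $\sum_k\xi_k$.

By (9) and translation, $s^{J_R}$ almost surely converges locally uniformly to a function $s$ with $\xi_k=\int_k^{k+1}s\,dW$. The associated functions $H^R$ stay in the tube and have locally bounded second derivatives. So they converge locally uniformly along a subsequence, to some $H$ with $H''=s$ and $|H-W|\le1$.

By (3), $s$ is concave near each point where $H-W>-1$, and convex near each point where $H-W<1$. Thus $s'$ is locally monotone, and it is locally constant on the open set $O=\{|H-W|<1\}$. The set $O$ is dense because $W$ is nowhere differentiable. If $s'$ vanished on $O$, then $s$ would be constant. This is impossible, since $s$ changes sign in each pinning cell.

Hence, almost surely, some tent function $\varphi$ with rational parameters satisfies
$$|H-W|+|\varphi|<1\ \text{ on }\operatorname{supp}\varphi,\qquad\int s\,d\varphi=-\int s'\varphi\ne0.$$
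For large $R$ in the subsequence, $(s^{J_R},H^R)$ then satisfies (3) for $W+\varphi$ as well. By countability we can fix one $\varphi$ such that, with positive probability,
$$\sum_{|k|\le m}\big(\xi_k(W+\varphi)-\xi_k(W)\big)=\int s\,d\varphi\ne0\qquad\text{for all large }m. \tag{10}$$
The left side is well defined because, by the Cameron–Martin theorem, the increments of $W+\varphi$ and $W$ have equivalent laws.

Suppose $\sigma=0$. Since the covariances decay exponentially, the partial sums of $(\xi_k)$ are bounded in $L^2$. A weak limit point $f$ of their Cesàro means satisfies $\xi_0=f-f\circ\Theta$, where $\Theta$ is the unit shift of increments. Thus
$$\sum_{|k|\le m}\xi_k=f\circ\Theta^{-m}-f\circ\Theta^{m+1}.$$
Approximate $f$ in $L^2$ by functions of the increments on a bounded interval, and use absolute continuity again. This shows that adding $\varphi$ changes the right side by $o_P(1)$ as $m\to\infty$, which contradicts (10). ∎

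We increase $\beta_0$ so that $\sigma_\beta\ge\sigma/2$ for all $\beta\ge\beta_0$.

## C Proofs in Section 3

### C.1 Proof of Lemma 3.1

Optimality in $c_0$ gives $\sum_i\hat s(x_i)=0$. Put
$$G_0(x)=\sum_i\hat s(x_i)(x-x_i)_+,\qquad\gamma=n+\sum_i\hat s(x_i)x_i.$$
The derivatives of the unpenalized loss along the two copies of $(x_j-x)_+$ are $G_0(x_j)-m$ for $m\in\{j-1,j\}$. Along the copies of $(x-x_j)_+$ they are $G_0(x_j)-m+\gamma$. Each derivative lies in $[-\beta,\beta]$ and equals $-\beta\operatorname{sign}y_l$ when $y_l\neq0$. Taking $j=1$ and $m=0$ gives $|\gamma|\le\beta$.

Set $G=G_0+\gamma/2$ and $\lambda=\beta-\frac12-\frac{|\gamma|}2$. The four derivatives at $x_j$ are
$$G(x_j)-(j-\tfrac12)\pm\tfrac12\pm\tfrac\gamma2.$$
This gives the tube inequality. It also gives the contact condition, since $\kappa_j$ is the sum of the four coefficients and so shares its sign with one of them. The bound on $G-N$ follows because $G$ is affine between data points.

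If $\gamma>0$, the coefficients of $(x_j-x)_+$ must be nonnegative and those of $(x-x_j)_+$ nonpositive, so $\hat s$ is nonincreasing. The case $\gamma<0$ is symmetric. With a skip connection, optimality in $v$ gives $\gamma=0$. ∎

### C.2 Proof of Theorem 3.2

For $[t,t+2h]\subset[x_1,x_n]$, Lemma 3.1 gives
$$h\sum_{x_i\in(t,t+2h)}|\hat s(x_i)|\ \ge\ |N(t)-2N(t+h)+N(t+2h)|-4\beta. \tag{11}$$
Take $h=\beta^2/n$ and pack $c/h$ such intervals into the middle half $I_0$ of $I$. The second differences of $N$ are independent. Each is a difference of independent Poisson variables with means of order $\beta^2$, so it exceeds $5\beta$ in absolute value with probability at least $c$. Hence w.h.p.
$$\sum_{x_i\in I_0}|\hat s(x_i)|\ge c\beta/h^2=cn^2/\beta^3.$$

Let $d_i=x_{i+1}-x_{i-1}$. The reciprocal of a sum of two independent exponential variables is integrable, so $\sum_{x_i\in I_0}d_i^{-1}\le Cn^2$ w.h.p. Since $\hat s$ is affine between data points, Cauchy–Schwarz gives
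$$\int_I\hat s^2\ge\frac16\sum_{x_i\in I_0}d_i\,\hat s(x_i)^2\ge\frac{(cn^2/\beta^3)^2}{Cn^2}.$$
The theorem follows because $p$ is bounded below and $(\log p)'$ is bounded on $I$. ∎

## D Proofs in Section 4

### D.1 A Decomposition of the Log-Density

Choose $L\ge\beta$, put $M=n/L$, and choose an integer $K\ge1$ with $K/M\to0$. Define cells $[a_k,a_{k+1}]$ by
$$a_0=a,\qquad a_{k+1}=a_k+\ell_k,\qquad\ell_k=\frac1{M\,p(a_{K\lfloor k/K\rfloor})}.$$
The cells come in *groups* of $K$ cells of equal length, and each cell holds about $L$ points. If $k(x)$ is the index of the cell containing $x$, then $k(x)/M\to F(x)$ uniformly on $I$.

Let $\nu_k,W_k$ be the objects of Appendix B.2 for the data in the coordinate $t=(x-a_k)/\ell_k$. By Lemma 3.1,
$$s_k(t)=\frac{L\ell_k}\beta\,\hat s(a_k+\ell_kt),\qquad H_k(t)=\frac{G(a_k+\ell_kt)-N(a_k)-Lt}\beta$$
form a tube solution with $\tau=\lambda/\beta$.

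W.h.p. $I'$ contains at most $2n$ points, there are points near both of its ends, and all spacings are at least $n^{-3}$. We work on this event. The tube inequality then bounds the slopes of $G$, which gives the crude estimate
$$|\hat s|\le Cn^4\quad\text{on a neighborhood of }I. \tag{12}$$

**Lemma D.1.** *With $Y_k=(1+\|s_k\|_*)(1+\sup_{[0,1]}|W_k|)$,*
$$\sup_{x\in I}\Big|U_n(x)-\log\frac{p(x)}{p(a)}+\frac{\beta^2}{L^2}\sum_{k<k(x)}\int_0^1s_k\,dW_k\Big|\le C\Big(\frac KM+\frac\beta L\max_{k\le k(b)}Y_k\Big).$$

*Proof.* Since $dt=d\nu_k-(\beta/L)\,dW_k$,
$$\int_{a_k}^{a_{k+1}}\hat s=\frac\beta L\int_0^1s_k\,dt=\frac{\ell_k}L\big(G'(a_{k+1})-G'(a_k)\big)-\frac{\beta^2}{L^2}\int_0^1s_k\,dW_k.$$
Write $G'(a_k)=(L/\ell_k)(1+\varepsilon_k)$, so that $\varepsilon_k=(\beta/L)H_k'(0)$. We have
$$|H_k'(0)|\le|H_k(1)-H_k(0)|+\int_0^1|s_k|\,d\nu_k\le CY_k.$$
The term involving $G'$ equals
$$\Big(\frac{\ell_k}{\ell_{k+1}}-1\Big)(1+\varepsilon_{k+1})+\varepsilon_{k+1}-\varepsilon_k.$$
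The factor $\ell_k/\ell_{k+1}-1$ is nonzero for $O(M/K)$ indices, and is then $O(K/M)$. Summing over $k<k(x)$ therefore gives
$$\log\frac{p(x)}{p(a)}+O\Big(\frac KM+\max_k|\varepsilon_k|\Big).$$
The last, incomplete cell contributes at most $(\beta/L)\max_kY_k$. ∎

### D.2 Proof of Theorem 4.1

We treat the larger range $\beta_0\le\beta\le n^{3/10}$. Take
$$L=\beta^2,\qquad M=n/\beta^2\ge n^{2/5},\qquad R=\lceil\log^2n\rceil,\qquad K=R^3.$$

**Step 1: comparison with the standard model.** In the coordinate of cell $k$, the intensity on $|t|\le3K$ is $\beta^2q(t)$ with $q=1+O(K/M)$. The likelihood ratio $\Lambda$ with respect to the standard model on this interval satisfies
$$\mathbb E_{\rm std}(\Lambda-1)^2=\exp\Big(\beta^2\int(q-1)^2\Big)-1\le\delta^2,\qquad\delta=\frac{C\beta K^{3/2}}M\le n^{-1/10+o(1)}.$$
So every functional $V$ of the points in this interval satisfies
$$|\mathbb EV-\mathbb E_{\rm std}V|\le\delta\,(\mathbb E_{\rm std}V^2)^{1/2}. \tag{13}$$

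**Step 2: localization.** Let $\bar s_k$ be the local minimizer $s^{J_R}$ in the coordinate of cell $k$, and put $\zeta_k=\int_0^1\bar s_k\,dW_k$. By (13), Lemma B.1 and a union bound, w.h.p. $\mathcal G_R$ holds and $\|\bar s_k\|_{L^2(\nu_k)}\le n$ for every $k$.

The sign changes in a pinning cell use only $|H_k-W_k|\le1$. So $\hat s$ is not monotone, and $\lambda=\beta-\frac12$. Thus $s_k$ and $\bar s_k$ belong to tube solutions of the same half-width.

By Lemma B.2 and (12), they differ by at most $n^Ce^{-cR}$ at all data points in $[-R/2,R/2+1]$. Both are affine between data points, so $\|s_k-\bar s_k\|_*\le n^{-10}$ for large $n$. We may therefore replace $s_k$ by $\bar s_k$ in Lemma D.1.

After this replacement, $Y_k$ and $\zeta_k$ have bounded eighth moments, and $|\mathbb E\zeta_k|\le C\delta$, by Lemma B.3 and (13). Hence $\max_kY_k=O_P(M^{1/8})$ and $\beta^{-2}\sum_k|\mathbb E\zeta_k|\le CK^{3/2}/\beta$. Uniformly on $I$, we obtain
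$$U_n-\log\frac p{p(a)}=\sigma_\beta A_nB_n+O_P\Big(\frac{M^{1/8}}\beta\Big),\qquad B_n(x)=-\frac1{\sigma_\beta\sqrt M}\sum_{k<k(x)}(\zeta_k-\mathbb E\zeta_k). \tag{14}$$

**Step 3: the invariance principle.** Let $S_j$ be the sum of $\zeta_k$ over group $j$, omitting its first $R$ and last $R$ cells. Let $V_j$ be the centered number of points in the group, divided by $\beta$. The pairs $(S_j,V_j)$ depend on disjoint intervals, so they are independent.

In the standard model, Lemma B.3 gives $\operatorname{Var}S_j=K(\sigma_\beta^2+o(1))$. Reflection of the group negates $S_j$ and preserves the count, so the two are uncorrelated. Since $\delta K^C\to0$, (13) transfers these facts to the Poisson model:
$$\operatorname{Var}S_j=K(\sigma_\beta^2+o(1)),\qquad\operatorname{Cov}(S_j,V_j)=o(1),\qquad\operatorname{Var}V_j=K(1+o(1)),$$
uniformly in $j$. The fourth moments are $O(K^4)$, so Lyapunov's condition holds at scale $\sqrt M$.

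The omitted terms form independent sums of at most $2R$ terms, one at each boundary between groups. By Kolmogorov's inequality, their centered partial sums are uniformly $O_P(R\sqrt{M/K})=o_P(\sqrt M)$. An incomplete group contributes $O_P(KM^{1/8})=o_P(\sqrt M)$.

The count $Z_n$ is $M^{-1/2}\sum_jV_j$ plus a term independent of all the pairs $(S_j,V_j)$. The invariance principle for independent triangular arrays therefore gives $B_n\Rightarrow B\circ F$, jointly with $Z_n$ and independently of its limit. By Appendix B.1, the same limit holds for the sample.

If $\beta\le n^{1/5}$, the remainder in (14) divided by $A_n$ is $O_P(\beta^{7/4}n^{-3/8})=o_P(1)$. ∎

### D.3 Large Weight Decay

**Lemma D.2.** *If $n^{3/10}\le\beta=o(n)$, then $\sup_I|U_n-\log(p/p(a))|\to0$ in probability.*

*Proof.* Take $K=1$ and $L=c_1\min(\beta^2/\log n,\sqrt{n\beta})$ with $c_1$ small. Then $\beta/L\to0$, $M\to\infty$, and $L\ge\sqrt n$ for large $n$. W.h.p. the following hold on $t\in[-2,3]$ for every $k$.

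- By Bernstein's inequality, $|W_k|\le\omega:=C(\sqrt{L\log n}+L^2/n)/\beta\le1/8$.
- All gaps have length at most $n^{-1/3}$.
- $\Gamma([-2,3])\le C$. To see this, thin to intensity $L/2$, which only increases $\Gamma$. A fourth-moment bound for sums of independent variables gives failure probability $O(L^{-2})$, and $ML^{-2}\to0$.

Drop the index $k$. Since $1/4\le\tau\le1$, (3) gives $|H|\le2$ and $H\kappa\le-|\kappa|/8$. Let $\eta(t)=((t+1)(2-t))_+$. Testing $H''=s\nu$ against $\eta^{40}s$ gives
$$\int\eta^{40}s^2d\nu+\frac18\int\eta^{40}d|\kappa|\le C\int\big(\eta^{39}|s'|+\eta^{38}|s|\big)\,dt. \tag{15}$$
Applying (5) on intervals of length comparable to $\epsilon\eta$ gives
$$\int\eta^{39}|s'|\le C\epsilon\int\eta^{40}d|\kappa|+C\epsilon^{-1}\int\eta^{38}|s|.$$
On a gap adjacent to a data point $t_i$, we have $\eta^{20}\le C(\eta(t_i)^{20}+n^{-20/3})$. Also $|s|\le Cn^5$ by (12). The argument for (4) therefore gives
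$$\int\eta^{38}|s|\le C\int\eta^{20}|s|\le C\Big(\int\eta^{40}s^2d\nu\Big)^{1/2}+1.$$
With $\epsilon$ small, these estimates bound the left side of (15) by a constant. Then (6) gives $\|s_k\|_*\le C$ for all $k$.

By Lemma D.1, the error is at most
$$C\Big(\frac{\beta^2}{L^2}M\omega+\frac1M+\frac\beta L\Big)\le C\Big(\frac{n\log^3n}{\beta^4}+\frac{\sqrt{\log n}}{(n\beta)^{1/4}}+\frac1M+\frac\beta L\Big),$$
which tends to zero. ∎

### D.4 Proof of Theorem 4.2

**Part (i).** If $n^{1/6}\ll\beta\le n^{3/10}$, both terms in (14) tend to zero. Lemma D.2 covers larger $\beta$, and a general sequence splits into subsequences of these two kinds. So $\pi_n/p_I\to1$ uniformly in probability.

W.h.p. $\pi_n$ then lies between two positive constants, so it satisfies a Poincaré inequality with a constant independent of $n$. The reflected diffusion converges to $\pi_n$ in $\chi^2$-divergence at a fixed exponential rate, which gives the stated bound.

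**Part (ii).** Here $\sigma_\beta A_n\to\sigma\mu^{-3}$. Apply Theorem 4.1 and the continuous mapping theorem.

**Part (iii).** Now $A_n\to\infty$. By Theorem 4.1 and Skorokhod representation, we may assume that $U_n/(\sigma_\beta A_n)\to B\circ F$ uniformly, almost surely. The limit has a unique maximizer $X^*$, so the $\pi_n$-mass outside any neighborhood of $X^*$ tends to zero. Lévy's arcsine law for the time of the Brownian maximum gives the distribution of $F(X^*)/F(b)$.

For the dynamics, fix a small $\epsilon>0$ and put $U=U_n-U_n(x_0)$. Almost surely, $B\circ F$ goes below its value at $x_0$ on both sides, arbitrarily close to $x_0$. So there are random $\alpha,\alpha'\in(0,\epsilon)$ such that, for large $n$:

- $U\le-2\alpha A_n$ on an interval of length $\alpha$ in each of $(x_0-\epsilon,x_0)$ and $(x_0,x_0+\epsilon)$;
- $|U|\le\alpha A_n/4$ on $[x_0-\alpha',x_0+\alpha']$.

The scale function $S(x)=\int_{x_0}^xe^{-U}$ then satisfies
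$$|S(x_0\pm\epsilon)|\ge z:=\alpha e^{2\alpha A_n},\qquad|S(x_0\pm\alpha')|\ge y:=\alpha'e^{-\alpha A_n/4}.$$
The process $S(X_t)$ is a Brownian motion run with clock $2\int e^{-2U(X_t)}dt$. So the exit time from $(x_0-\epsilon,x_0+\epsilon)$ is at least $\frac12e^{-\alpha A_n/2}$ times the time this Brownian motion spends in $(-y,y)$ before reaching $\pm z$. By scaling and continuity of local time, that occupation time divided by $yz$ converges in law to a positive variable. Hence the exit time exceeds $e^{\alpha A_n}$, and therefore $T_n$, w.h.p.

**Necessity.** Suppose $\beta/n^{1/6}\not\to\infty$. Along a subsequence, either (ii) applies, or (iii) applies, or $1\le\beta<\beta_0$. The first two cases exclude consistency.

In the third case, put $h=1/n$ and $j=\lceil4\beta_0\rceil+1$, and pack $cn$ intervals $[t,t+2h]$ into $I$. W.h.p. a positive fraction of them contain exactly $j$ points, all in the left half and separated by at least $h/(2j)$. By (11), each such interval contains a point with $|\hat s(x_i)|\ge n/j$.

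Rescale $[x_i,x_i+h/(2j)]$ to $[0,1]$. There $f=\log(\pi_n/p_I(x_i))$ is a polynomial of degree at most two with $|f'(0)|\ge1/(2j^2)$. Such polynomials satisfy $\int_0^1|e^f-1|\ge c$, because polynomials of bounded degree that tend to zero in measure have coefficients tending to zero.

Since $p_I$ is Lipschitz and bounded below, each of these intervals contributes at least $c/n$ to $\int_I|\pi_n-p_I|$. Hence $\mathrm{TV}(\pi_n,p_I)\ge c$ w.h.p. ∎
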